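# Average and Typical Number of Frequent Patterns in Markovian Databases, from Fixed to Proportional Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

*The number of frequent patterns governs the cost of association rule mining. Lhote, Rioult and Soulet estimated its average in random databases for a fixed and for a proportional frequency threshold. We give an asymptotic equivalent of this average for every threshold. The numbers m of items and n of transactions are polynomially related, and the transactions are independent runs of a fixed Markov chain of finite order, with positive parameters and stationary density p. We find exactly where the fixed-threshold formula stops being valid. We also prove a phase transition at the threshold $\log_{1/p}m-2\log_{1/p}\ln n+O(1)$. Below it, almost all databases have far fewer frequent patterns than the average, and we give an equivalent of the logarithm of their number. Above it, the number is equivalent to its average, provided that the chain is stationary and the average tends to infinity. Finally, for a fixed threshold, the average number of closed patterns is asymptotically that of the Bernoulli model of parameter p.*

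## 1 Introduction

A database is a list of *transactions*, each of which is a set of *items*. A set of items, or *pattern*, is *frequent* when at least $\gamma$ transactions contain it. Algorithms such as A-PRIORI [1] list all these patterns, so a user who chooses $\gamma$ needs to know how many to expect.

Lhote, Rioult and Soulet [7] studied this question for $m$ items and $n$ transactions, in a Bernoulli and a Markovian model. For fixed $\gamma$, they found that the average number of frequent patterns is equivalent to $c_\gamma\binom n\gamma\theta_\gamma^m$, with $\theta_\gamma>1$. For $\gamma=rn$, they obtained an equivalent in the Bernoulli model and a polynomial upper bound in the Markovian model. They left open the number of closed patterns for a fixed threshold and for correlated items.

Lhote [6] extended the analysis to a class of sources wider than ours, which includes dynamical sources. As far as we know, its results on the order of growth are an equivalent for constant thresholds and upper bounds for thresholds well above $\ln n$. For independent entries, Emilion and Lévy [4] gave exact formulas for the mean and variance of the number of closed patterns, and Sakurai [8] gave a superpolynomial lower bound on the mean. Bodini [2] recently obtained an equivalent of this mean for a fixed threshold and proved concentration. Other works treat the largest blocks of ones [10] or frequent patterns of a given length [5].

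These works do not describe how the number of frequent patterns passes from exponential to polynomial, or when its average represents an actual database. We address both questions for polynomially related sizes and Markov chains with positive parameters. Theorems 1 and 2 together give an equivalent of the average for every $1\le\gamma\le n$. Theorem 3 locates the threshold below which the average is due to rare databases. To our knowledge, Theorems 1 and 3 are new even in the Bernoulli model. Theorem 4 settles the question of [7] on closed patterns for these chains, by reducing it to the case solved in [2].

## 2 Modelling the databases

### 2.1 Definitions and notation

The items are $1,\dots,m$, and a transaction is identified with its indicator word $\chi_1\cdots\chi_m$. The *support* of a pattern is the set of transactions that contain it. Its *frequency* is the number of these transactions.

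**Definition 1 (frequent and closed patterns).** *A pattern is $\gamma$-frequent if its frequency is at least $\gamma$. It is $\gamma$-closed if, in addition, no further item is common to all the transactions of its support.*

We write $N$ for the number of $\gamma$-frequent patterns, the empty one included, and $F=F_\gamma=\mathbb EN$. The average number of $\gamma$-closed patterns is $C_\gamma$. The standard normal distribution function is $\Phi$, and
$$B(x)=\mathbb P(\mathrm{Bin}(n,x)\ge\gamma),\qquad I(z)=z\ln z-z+1,\qquad J(y)=y-1-\ln y .$$
The letter $c$ denotes positive constants that may change from line to line. "With high probability" means with probability tending to 1.

### 2.2 Hypotheses

*Sizes.* Throughout, $n\to\infty$ and $\ln m/\ln n$ stays between two positive constants.

*Threshold.* The integer $\gamma\in[1,n]$ may depend on $n$ in any way. Our statements hold along every sequence of thresholds in the stated range, hence uniformly. We pass to subsequences freely in the proofs.

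### 2.3 Bernoulli model

**Model 1 (Bernoulli model).** *All entries are independent and equal 1 with a fixed probability $p\in\,]0,1[$.*

This is a stationary special case of the next model.

### 2.4 Markovian model

**Model 2 (Markovian model).** *The transactions are independent runs of a fixed binary Markov chain of order $k$. All initial probabilities $f_w$ and transition probabilities $p_{w\to x}$, for $w\in\{0,1\}^k$ and $x\in\{0,1\}$, are positive.*

Let $\mathbb P$ be the law of a transaction and $\tilde{\mathbb P}$ its stationary version. Let $p_A$ and $\tilde p_A$ be the corresponding probabilities of containing the pattern $A$. We set
$$p=\tilde{\mathbb P}(\chi_1=1),\qquad b=1/p,\qquad \mu=mp^\gamma,\qquad s=\lfloor\log_b(n/\gamma)\rfloor .$$

There are constants $0<\delta\le u<1$, $\rho<1$ and $K_0$ such that both laws have the following properties.

- **(P1)** Given the values of any other entries, an entry equals 1 with probability in $[\delta,u]$.
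- **(P2)** Given the values of any entries of index at most $i$, where $i\geq0$, an event $E$ on the entries of index at least $i+d$ has probability within $K_0\rho^d\,\tilde{\mathbb P}(E)$ of $\tilde{\mathbb P}(E)$.

The first holds because changing one entry alters a bounded number of positive factors in the probability of a word. The second is the geometric convergence of a primitive finite chain.

Fix $L=\lceil c_0\ln n\rceil$, with $c_0$ so large that $K_0\rho^L\le m^{-1}n^{-3}$. Applying (P2) at most $m$ times shows that the law of a transaction factorises across gaps longer than $L$, up to a factor $1+O(n^{-3})$. In particular, the entries on two sets of items at distance more than $L$ are independent up to such a factor. We call this *decoupling*.

**Definition 2 (type).** *The gaps of $A=\{a_1<a_2<\cdots\}$ are $a_1,a_2-a_1,\dots$ A gap is long if it exceeds $L$, and short otherwise. The type $\tau$ of $A$ is its sequence of gaps, with each long gap replaced by $\infty$. It has $j=j(\tau)$ long gaps and $h=h(\tau)$ short ones.*

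Types are thus words on $\{1,\dots,L,\infty\}$. The long gaps cut $A$ into an *initial cluster* $A_0$, which is empty if the first gap is long, and $j$ further clusters $A_1,\dots,A_j$. The quantities
$$q_\tau=p_{A_0}\tilde p_{A_1}\cdots\tilde p_{A_j},\qquad w_\tau=\frac{m^j}{j!}\,B(q_\tau)$$
depend on $A$ only through its type.

## 3 Theoretical results

All results concern Model 2 under the hypotheses of Section 2.2.

Take the transition matrix of $\gamma$ independent copies of the chain, and double the weight of each transition in which all copies emit 1. Let $\theta_\gamma$ be the dominant eigenvalue of this primitive matrix. For fixed $\gamma$, the Perron–Frobenius theorem gives $\sum_Ap_A^\gamma\sim c_\gamma\theta_\gamma^m$ with $c_\gamma>0$. These are the constants of [7]. In the Bernoulli model, $c_\gamma=1$ and $\theta_\gamma=1+p^\gamma$.

**Theorem 1 (Low thresholds).** *For $1\le\gamma\le n/2$,*
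$$F=c_\gamma\binom n\gamma\theta_\gamma^m\left(\Phi\Big(\frac{\mu-\log_bn}{\sqrt{\log_bn}}\Big)+o(1)\right).$$
*Moreover, $c_\gamma\to1$ and $\ln\theta_\gamma\sim p^\gamma$ as $\gamma\to\infty$.*

For $\gamma\le n/2$, the fixed-threshold equivalent of [7] therefore holds if and only if $(\mu-\log_bn)/\sqrt{\ln n}\to+\infty$. Its range ends at $\gamma=\log_bm-\log_b\log_bn+o(1)$.

We call a threshold *high* if $\mu\le(\ln n)^K$ for some constant $K\ge2$. High thresholds include all those for which Theorem 1 gives no equivalent. Put
$$W_j=\frac{m^j}{j!}B(p^j),\qquad G=G_\gamma=\sum_{j\ge0}W_j,\qquad H=\lceil\ln p/\ln u\rceil .$$

**Theorem 2 (High thresholds).** *For every high threshold,*
$$F\sim\sum_{\tau:\ h(\tau)<H}w_\tau ,$$
*and the sum may be restricted to the $(\ln n)^{O(1)}$ such types of length at most $(\ln n)^{K+1}$. Furthermore:*

*(a) $(1-o(1))\,G\le F\le(\ln n)^{O(1)}G$;*

*(b) if also $\gamma\le(1-\varepsilon)\ln m/J(p)$ for a fixed $\varepsilon>0$, then $F\sim G$.*

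In the Bernoulli model we may take $u=p$, so that $F\sim G$ at all high thresholds. Correlations thus change the average by at most a power of $\ln n$ at these thresholds. In the range of (b) they leave the equivalent unchanged. This range extends beyond $\log_bm$, since $J(p)<\ln b$.

For larger thresholds, correlations contribute an explicit polynomial in $s$. A *decoration of rank $i$* is a tuple $(A_0,A_1,\dots,A_i)$. Here $A_0$ is a finite, possibly empty, set of positive integers, and $A_1,\dots,A_i$ are finite sets of at least two integers, taken up to translation. Its *weight* is $p_{A_0}\prod_{l=1}^i(\tilde p_{A_l}/p)$. Let $\kappa_i(y)$ count the decorations of rank $i$ and weight at least $y$. Let $u_*=\sup_{d\ge1}\tilde p_{\{1,1+d\}}/p$.

**Corollary 1.** *Suppose that $\gamma/\ln n\to\infty$ and $\gamma/(np^s)\to y\in\,]p,1[$, where $y$ is not the weight of a decoration. Then*
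$$F\sim Q_y(s)\,\frac{m^s}{s!},\qquad Q_y(s)=\sum_i\kappa_i(y)\binom si ,$$
*and $Q_y$ is a polynomial of degree $\lfloor\ln y/\ln u_*\rfloor$.*

For $\gamma=\lceil rn\rceil$ and $r$ outside a countable set, this replaces the Markovian upper bound of [7] by an equivalent, with exponent $s=\lfloor\ln r/\ln p\rfloor$. As an example, the stationary chain of order 1 with $p_{0\to0}=p_{1\to1}=0.9$ has $Q_{0.85}(s)=s+1$.

On the logarithmic scale, one formula covers all the intermediate thresholds.

**Corollary 2.** *If $\gamma\to\infty$ and $\gamma=o(n)$, then $\ln F\sim mp^\gamma+\ln m\,\log_b(n/\gamma)$.*

We now compare a single database with the average. Put
$$\alpha=\frac{\gamma\ln n}{mp^\gamma},\qquad \alpha_c=I(2)=2\ln2-1 .$$

**Theorem 3 (Typical databases).**

*(a) Suppose that $\limsup\alpha<\alpha_c$, and let $z\in\,]1,2[$ solve $I(z)=\alpha$. Then $\log_2N/(z\mu)\to1$ in probability. Moreover, for some $c>0$, $N\le F^{1-c}$ with high probability.*

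*(b) Suppose that $\liminf\alpha>\alpha_c$. Suppose also either that $\gamma\le(1-\varepsilon)\ln m/J(p)$ for a fixed $\varepsilon>0$, or that the chain is stationary and $F\to\infty$. Then $N/F\to1$ in $L^1$.*

The condition $F\to\infty$ holds whenever $\gamma\le pn$. The transition lies at $\gamma=\log_bm-2\log_b\ln n+O(1)$. Increasing $\gamma$ by one multiplies $\alpha$ by more than $b$, so at most one integer threshold is close to critical.

For fixed $\gamma$, a typical database has $2^{(1+o(1))mp^\gamma}$ frequent patterns, exponentially fewer than the average found in [7]. The mechanism is the freezing of Derrida's random energy model [3]. We borrow from its analysis the usual truncated second moment and comparison of temperatures.

**Theorem 4 (Closed patterns).**

*(a) If $\gamma-\log_bm\to+\infty$, then $C_\gamma\sim F_\gamma$.*

*(b) If $\gamma\le(1-\varepsilon)\ln m/J(p)$ for a fixed $\varepsilon>0$, and in particular if $\gamma$ is fixed, then $C_\gamma$ is equivalent to its value in the Bernoulli model of parameter $p$.*

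The two ranges together cover all thresholds. Part (a) appears in [7] for the Bernoulli model and $\gamma>(1+\varepsilon)\log_bm$. By part (b), the equivalent of the mean found by Bodini [2] holds, under his hypothesis on the sizes, for every chain of Model 2.

## 4 Proofs

### 4.1 Preliminary estimates

**Binomial tails.** The incomplete beta integral gives
$$B(x)=\binom n\gamma x^\gamma\beta(x),\qquad\beta(x)=\int_0^1(1-xt^{1/\gamma})^{n-\gamma}dt. \tag{1}$$
The function $\beta$ is nonincreasing in $x$ and in $n$. Hence a factor $1+O(n^{-3})$ on $x$ changes $B(x)$ and $\beta(x)$ by a factor $1+o(1)$. Using $t\le t^{1/\gamma}\le1$, we also get
$$1-nx\le\beta(x)\le\min\Big(1,\frac1{(n-\gamma+1)x}\Big). \tag{2}$$
The classical median and Chernoff bounds read
$$B(x)\ge\tfrac12\ \text{ if }nx\ge\gamma,\qquad B(x)\le e^{-\gamma J(nx/\gamma)}\ \text{ if }nx\le\gamma. \tag{3}$$
On $]0,1]$ the function $J$ decreases, and $J(y^i)\ge iJ(y)$ for $i\ge1$.

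Finally, $xB'(x)=\gamma\,\mathbb P(\mathrm{Bin}(n,x)=\gamma)$. When $nx<\gamma$, consecutive terms of the tail have ratio at most $nx/\gamma$. Therefore
$$xB'(x)/B(x)\ge\gamma-nx. \tag{4}$$

**Types.** For a pattern $A$ of type $\tau$, decoupling and (P1) give
$$p_A=(1+O(n^{-3}))q_\tau,\qquad q_\tau\le p^ju^h,\qquad q_\tau=p^j\ \text{ if }h=0 .$$
There are $\binom{j+h}hL^h\le((j+1)L)^h$ types with given $j$ and $h$. If the short gaps of $\tau$ add up to $D$, then $\binom{m-jL-D}j$ patterns have type $\tau$, or none if the upper argument is negative. This count is at most $m^j/j!$, and it is equivalent to $m^j/j!$ when $j+h\le(\ln n)^{O(1)}$.

For a high threshold we put $R=(\ln n)^{K+1}$. Such a threshold satisfies $\gamma\ge(1-o(1))\log_bm$, so $u^\gamma\le m^{-c}$.

**Common items.** For a set $S$ of $\gamma$ transactions, let $X_S$ be the number of items common to all of them. Then $\mathbb E(1+t)^{X_S}=\sum_At^{|A|}p_A^\gamma$. Write $Z_m=\sum_Ap_A^\gamma$, and let $\nu$ be the law on patterns given by $\nu(A)=p_A^\gamma/Z_m$.

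**Lemma 1.** *For a high threshold, uniformly in $t\in[0,2]$ and in $i=|S\cap S'|$,*
$$\mathbb E(1+t)^{X_S}\sim e^{t\mu},\qquad\mathbb E(1+t)^{X_S+X_{S'}}\le(1+o(1))\exp(2t\mu+t^2\mu p^{\gamma-i}).$$
*Under $\nu$, a pattern has no short gap with high probability, and its size is within $o(1)$ in total variation of a Poisson variable of mean $\mu$.*

*Proof.* With $\xi=tLu^\gamma$, we have $(1+\mu)\xi\to0$, and
$$\sum_\tau t^{j+h}\frac{m^j}{j!}q_\tau^\gamma\le\sum_{j,h}\frac{(t\mu)^j}{j!}\binom{j+h}h\xi^h=\frac1{1-\xi}\exp\frac{t\mu}{1-\xi}\sim e^{t\mu}. \tag{5}$$
For each $j\le R$, the patterns of size $j$ without short gaps contribute $(1+o(1))(t\mu)^j/j!$. These terms already add up to $(1+o(1))e^{t\mu}$. This proves the first estimate and, with $t=1$, the statement on $\nu$.

The second expectation equals
$$\sum_{A,A'}t^{|A|+|A'|}\,p_{A\cup A'}^{\,i}\,(p_Ap_{A'})^{\gamma-i}.$$
Sort the pairs by the type of $A\cup A'$, and expand each probability from left to right by the chain rule. An element of $A\cup A'$ lies in $A$ only, in $A'$ only, or in both. If it follows a long gap, these choices have total weight $2tp^\gamma+t^2p^{2\gamma-i}$, up to errors whose overall product is $1+o(1)$. If it follows a short gap, their total weight is at most $8u^\gamma$. The summation (5) with these two weights gives the bound. ∎

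**Lemma 2.** *As $\gamma\to\infty$, $Z_m/\theta_\gamma^m\to1$ uniformly in $m\geq1$.*

*Proof.* Let $\tilde Z_m$ be the stationary version of $Z_m$, and let $\varepsilon_\gamma=\gamma(u^\gamma+\rho^\gamma)$. By (P1), the patterns that contain a given item carry a fraction at most $u^\gamma$ of either sum. At the cost of a factor $1+O(\varepsilon_\gamma)$, we may thus forbid the items $a+1,\dots,a+\gamma$ in $Z_{a+m}$, and the items $1,\dots,\gamma$ in $\tilde Z_m$. Then (P2) gives
$$Z_{a+m}=e^{O(\varepsilon_\gamma)}Z_a\tilde Z_m\qquad(a\ge0).$$
The case $a=0$ lets us replace $\tilde Z_m$ by $Z_m$. By iteration, $Z_{lm}^{1/l}=e^{O(\varepsilon_\gamma)}Z_m$ for every $l$. The left side tends to $\theta_\gamma^m$ as $l\to\infty$. ∎

### 4.2 Proof of Theorem 1

Lemma 2 gives $c_\gamma\to1$. Lemmas 1 and 2, applied with $m=n=\lceil b^\gamma\rceil$, give $m\ln\theta_\gamma\to1$, that is, $\ln\theta_\gamma\sim p^\gamma$.

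Whether $\gamma$ is fixed or tends to infinity, we now have $Z_m\sim c_\gamma\theta_\gamma^m$. By (1),
$$F=\binom n\gamma Z_m\;\mathbb E_\nu\,\beta(p_A),$$
and it remains to estimate the last factor.

Suppose that $\mu\ge(\ln n)^2$, and let $l_0=\lceil2\ln n/\ln(1/u)\rceil$. A pattern $A$ of size $l\le l_0$ can be extended by $(1-o(1))m$ items at distance more than $L$ from $A\cup\{0\}$. Decoupling and double counting give
$$(l+1)\,\nu(|A|=l+1)\ge(1-o(1))\,\mu\,\nu(|A|=l).$$
Since $l_0=o(\mu)$, it follows that $\nu(|A|\le l_0)\to0$. Larger patterns have $p_A\le n^{-2}$, so $\mathbb E_\nu\beta(p_A)\to1$ by (2), as required.

Suppose that $\mu<(\ln n)^2$. By Lemma 1, $\mathbb E_\nu\beta(p_A)=\mathbb E\beta(p^\Pi)+o(1)$, where $\Pi$ is Poisson of mean $\mu$. By (2), $\beta(p^j)$ tends uniformly to 1 for $j\ge\log_bn+\ln\ln n$, and to 0 for $j\le\log_bn-\ln\ln n$. If $(\mu-\log_bn)/\sqrt{\log_bn}$ converges, the central limit theorem gives the result. If it tends to $\pm\infty$, Chebyshev's inequality does. ∎

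### 4.3 Proof of Theorem 2 and its corollaries

Let $\gamma_0=\lceil\log_b(m/(\ln n)^K)\rceil$, so that $\gamma_0\le\gamma$ and $B(x)\le(nx)^{\gamma_0}$. Applying (5) at the threshold $\gamma_0$ with $t=2$ gives
$$\sum_{\tau:\ j+h>R}w_\tau\le2\,n^{\gamma_0}\,2^{-R}e^{2(\ln n)^K}=o(1). \tag{6}$$
Since $F\ge1$, the estimates on types give $F\sim\sum_{j+h\le R}w_\tau$. From now on, all types have length at most $R$. Those with $h=0$ contribute $(1-o(1))G$.

Let $h\ge H$ and $i=\lfloor h/H\rfloor\ge h/(2H)$. Then $q_\tau\le p^{j+i}$, whence $w_\tau\le(2R/m)^iW_{j+i}$. These types contribute at most
$$G\sum_{h\ge H}\Big(2RL\,(2R/m)^{1/(2H)}\Big)^h=o(G).$$
This proves the equivalent. There remain $(\ln n)^{O(1)}$ types, each with $w_\tau\le W_j$, which proves (a).

For (b), it suffices to show that $w_\tau\le m^{-c}G$ when $h\ge1$. Such a type has $q_\tau\le up^j$.

- If $np^j\le\gamma$, integrate (4) over $[up^j,\sqrt u\,p^j]$. This gives $B(up^j)\le u^{\gamma(1-\sqrt u)/2}B(p^j)$, so $w_\tau\le m^{-c}W_j$.
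- If $np^j>\gamma$, Stirling's formula gives
$$B(p^{j+1})\ge\mathbb P(\mathrm{Bin}(n,p\gamma/n)=\gamma)=e^{-(1+o(1))\gamma J(p)}\ge m^{-1+\varepsilon/2}.$$
Hence $w_\tau\le m^j/j!\le(j+1)m^{-\varepsilon/2}W_{j+1}$. ∎

We record two consequences. By (a) and (3), every high threshold satisfies, for large $n$,
$$F\ge m^s/(3\,s!). \tag{7}$$
Also, (3) gives $W_{s+1+i}\le(m^s/s!)\,m^{i+1}e^{-i\gamma J(p)}$ for $i\ge1$. Therefore
$$\text{if }\gamma>(\ln n)^2,\text{ the types with }j\ge s+2\text{ contribute }o(F). \tag{8}$$

*Proof of Corollary 1.* The weight of a decoration is a product of conditional probabilities, one for each gap of $A_0$ and each inner gap of the other sets. The factor of a gap $d$ is at most $\min(u,p+K_0\rho^d)$. Hence, for every $y'>p$, only finitely many decorations have weight at least $y'$.

A decoration of rank $i$ has weight at most $u_*^i$. We have $u_*\ge p$, and if $u_*>p$ this weight is attained by $i$ pairs. This gives the degree of $Q_y$.

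Now consider the sum of Theorem 2. The types with $j<s$ contribute $o(m^s/s!)$. For $j=s+i$ with $i\ge1$, we have $nq_\tau/\gamma\le y_1^i$ for a constant $y_1\in\,]p/y,1[$. Then $B(q_\tau)\le e^{-c\gamma i}$, so these types are negligible too.

A type with $j=s$ consists of a decoration with short gaps, of some rank $i$ and weight $\omega$, and a choice of $i$ clusters among $s$. It has $q_\tau=p^s\omega$. If $\omega<y$, then $\omega$ is bounded away from $y$ and $B(q_\tau)\le e^{-c\gamma}$. If $\omega>y$, then $B(q_\tau)\to1$. The finitely many decorations with $\omega>y$ all occur in the sum for large $n$ when $i\le s$, because $u^h\geq\omega>p$ forces $h<H$. ∎

*Proof of Corollary 2.* If $\mu\ge2\log_bn$, Theorem 1 gives $\ln F\sim\mu+\gamma\ln n$. Either $\mu\ge(\ln n)^3$ and $\mu$ dominates both expressions, or $\gamma\sim\log_bm$ and they agree.

If $\mu<2\log_bn$, the claim reads $\ln F\sim s\ln m$, and (7) gives the lower bound. For $\gamma>(\ln n)^2$, the upper bound follows from (8), since $s\to\infty$. For $\gamma\le(\ln n)^2$, we have $s\sim\log_bn$. We then bound $F$ by its value at the largest threshold with $\mu\ge2\log_bn$. ∎

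### 4.4 Proof of Theorem 3

A pattern is frequent exactly when it lies in the intersection of some $\gamma$ transactions. Thus
$$\max_S2^{X_S}\le N\le M:=\sum_S2^{X_S}. \tag{9}$$

**Lemma 3.** *Suppose that the threshold is high and $\mu\to\infty$. Fix $z\in\,]1,2]$ with $I(z)<\liminf\alpha$. For every small enough $\eta>0$, the sum*
$$Y=\sum_SY_S,\qquad Y_S=z^{X_S}\,\mathbf 1\{|X_S-z\mu|\le\eta\mu\},$$
*satisfies $\mathbb EY\sim\binom n\gamma e^{(z-1)\mu}$, and $Y/\mathbb EY\to1$ in $L^2$.*

*Proof.* Let $z'=z\pm\eta$. On the corresponding discarded tail, $z^{X_S}\le(z/z')^{z'\mu}z'^{X_S}$. By Lemma 1, this tail carries a fraction at most $(1+o(1))e^{-\mu zI(z'/z)}=o(1)$ of $\mathbb Ez^{X_S}$. This gives $\mathbb EY$.

Consider the ratio $\mathbb E(Y_SY_{S'})/(\mathbb EY_S)^2$. If $|S\cap S'|\le(1-\eta)\gamma$, Lemma 1 bounds it by $(1+o(1))\exp(\mu p^{\eta\gamma})=1+o(1)$. In all cases it is at most $2e^{(I(z)+\eta)\mu}$, because $Y_S\le z^{(z+\eta)\mu}$. As $\gamma\le\log_bm$, the proportion of pairs with a larger intersection is at most
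$$(\gamma^2/n)^{(1-\eta)\gamma}=e^{-(1-\eta+o(1))\alpha\mu}.$$
For small $\eta$, we conclude that $\mathbb EY^2\le(1+o(1))(\mathbb EY)^2$. ∎

**Proof of (a).** We may assume that $\alpha\to\alpha_0\in[0,\alpha_c[$. Let $z_0\in[1,2[$ solve $I(z_0)=\alpha_0$. From $\mu\ge\gamma\ln n$ we get $\gamma\le\log_bm$ and $\mu\ge c(\ln n)^2$.

Suppose that $\alpha_0>0$, so that the threshold is high. Lemma 3, with $z<z_0$ close to $z_0$ and $\eta$ small, shows that $\max_SX_S\ge(z_0-o(1))\mu$ with high probability. In the other direction, Lemma 1 and Markov's inequality give, with high probability,
$$\ln\sum_Sz_0^{X_S}\le(\alpha_0+z_0-1+o(1))\mu=(z_0\ln z_0+o(1))\mu .$$
Since $z_0\le2$, we have $M\le(\sum_Sz_0^{X_S})^{\ln2/\ln z_0}$. By (9), $\log_2N\sim z_0\mu$ in probability.

Suppose that $\alpha_0=0$. Ignore the first $L=o(\mu)$ items, and split the others into residue classes modulo $L$. Given the earlier items of its class, an item is common to $S$ with probability $(1+o(1))p^\gamma$, by (P2). Comparing each class with binomial variables gives, for fixed $\eta>0$,
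$$\mathbb P(|X_S-\mu|>\eta\mu)\le2Le^{-c\mu/L}=o(1).$$
With (9), this gives the lower bound on $N$. For the upper bound, take a union bound over the at most $n^\gamma=e^{o(\mu)}$ sets $S$. If $\mu\ge(\ln n)^4$, the last display suffices. Otherwise, use $\mathbb P(X_S>(1+\eta)\mu)\le2e^{-\mu I(1+\eta)}$, which follows from Lemma 1. In both cases $M\le e^{o(\mu)}2^{(1+\eta)\mu}$ with high probability.

It remains to show that $\limsup z_0\mu\ln2/\ln F<1$. If $\gamma\to\infty$, Theorem 1 gives $\ln F\sim(1+\alpha_0)\mu$, and
$$1+\alpha_0-z_0\ln2=2I(z_0/2)>0 .$$
If $\gamma$ is fixed, condition on all entries whose index is not a multiple of $k+1$. The remaining items are then common to $S$ independently, with probabilities $q\in[\delta^\gamma,u]$. On this interval, $\ln(1+q)\ge q\ln2+c$. Jensen's inequality yields $\ln Z_m\ge\ln2\cdot\mathbb EX_S+cm$. We conclude because $\mathbb EX_S\sim\mu$ and $\ln F\sim\ln Z_m$. ∎

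**Proof of (b).** Write $\ell=\log_bn$. The hypothesis on $\alpha$ implies $\mu=O(\ell^2)$, so the threshold is high.

Suppose first that $\mu\ge\ell+\ell^{2/3}$, and apply Lemma 3 with $z=2$. Both $N$ and $Y$ are at most $M$. By Theorem 1 and Lemma 1, the three variables have equivalent means. Hence $\mathbb E|N-Y|=o(F)$, and the result follows.

From now on, $\mu<\ell+\ell^{2/3}$. We discard types of total contribution $o(F)$, and let $N'$ count the frequent patterns of the remaining types. It suffices to prove $\mathbb EN'^2\le(1+o(1))(\mathbb EN')^2$.

Keep only the $(\ln n)^{O(1)}$ types of length at most $R$ with $h<H$. Discard also those with a nonempty initial cluster. Under the first alternative of (b), this is allowed by Theorem 2(b). Under stationarity, replacing the first gap by $\infty$ preserves $q_\tau$ and multiplies $w_\tau$ by $m/(j+1)$. This map is at most $L$-to-one, so these types are again negligible.

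Draw $A$ and $A'$ independently among the remaining patterns, with probabilities proportional to $B(p_A)$. Then $\mathbb EN'^2/(\mathbb EN')^2$ is the mean of
$$\Lambda(A,A')=\frac{\mathbb P(A\text{ and }A'\text{ are frequent})}{B(p_A)B(p_{A'})}\le\frac1{\max(B(p_A),B(p_{A'}))}. \tag{10}$$

Let $\iota$ be the number of clusters of $A'$ within distance $L$ of $A$. Given its type, $A'$ is uniform among $(1-o(1))m^j/j!$ patterns, each determined by the left ends of its clusters. The left end of a cluster close to $A$ lies in a set of $V=O(RL)$ items. At most $V^im^{j-i}/(j-i)!$ patterns have $\iota\ge i$. Hence, uniformly in $i\ge1$,
$$\mathbb P(\iota\ge i)\le2(VR/m)^i=m^{-(1-o(1))i}. \tag{11}$$
This remains true when further types are discarded. Fix a small $\eta>0$.

*Case 1: $\gamma\le(\ln n)^2$.* By (7), $F\ge m^{(1-o(1))\ell}$. For $j\ge(1+\eta)\ell$, (1) and (2) give
$$\frac{W_{j+1}}{W_j}\le\frac{\mu}{(j+1)(1-np^j)}\le1-\frac\eta2 .$$
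Thus $W_j\le n^{-c}G$ for $j\ge(1+2\eta)\ell$, and we discard these types. We then discard those with $j\le\ell/2$ or $B(q_\tau)<m^{-3\eta\ell}$, each of which has $w_\tau\le m^{(1-\eta)\ell}$. Now $p_A\le2n^{-1/2}$ and $\Lambda\le2m^{3\eta\ell}$ for all remaining patterns.

Let $c_1=1/(4\ln(1/\delta))$. By (11), the pairs with $\iota>c_1\ln n$ contribute $o(1)$ to the mean of $\Lambda$ if $\eta$ is small.

For any other pair, the clusters of $A'$ close to $A$ contain at most $\iota+H$ items. Remove them, apply decoupling, and restore them using (P1). This gives
$$p_{A\cup A'}\le2\delta^{-\iota-H}p_Ap_{A'}\le\lambda\,p_Ap_{A'},\qquad\lambda=\lceil n^{1/3}\rceil .$$

Condition on $A$ being frequent and on the indices of the first $\gamma$ transactions that contain it. The transactions remain independent. Each of these $\gamma$ contains $A'$ with probability at most $\lambda p_{A'}=o(1)$. Any other transaction is either unconditioned or conditioned not to contain $A$, so it contains $A'$ with probability at most $x=p_{A'}/(1-p_A)$.

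A Bernoulli variable of parameter $\lambda p_{A'}\le1/2$ is stochastically dominated by $\mathrm{Bin}(2\lambda,x)$. The frequency of $A'$ is therefore dominated by $\mathrm{Bin}(n+2\lambda\gamma,x)$. By (1) and the monotonicity of $\beta$,
$$\Lambda\le\binom{n+2\lambda\gamma}\gamma\binom n\gamma^{-1}(1-p_A)^{-\gamma}=1+o(1).$$

*Case 2: $\gamma>(\ln n)^2$.* By (8) we discard the types with $j\ge s+2$, and then by (7) those with $B(q_\tau)<2m^{-1-\eta}$. All remaining patterns have $B(p_A)\ge m^{-1-\eta}$.

If $\iota=0$, decoupling in each of the $n$ transactions gives $\Lambda=1+o(1)$. The pairs with $\iota\ge2$ contribute $o(1)$ by (10) and (11). The pairs with $A=A'$ contribute $1/\mathbb EN'=o(1)$. In view of (11), it remains to prove $\Lambda\le m^{1-\eta}$ for $A\ne A'$.

By (10), we may assume that $B(p_A)$ and $B(p_{A'})$ are both at most $m^{-1+\eta}$. Both patterns are then nonempty, so $p_A,p_{A'}\le u$, and (3) shows that $p_A\sim p_{A'}\sim\gamma/n$. Let $U$ and $U'$ be their frequencies, centred and scaled to variance 1. Each is a sum of independent terms of size $O(\gamma^{-1/2})$. Put $v=\sqrt{2(1-2\eta)\ln m}$, so that $v=o(\sqrt\gamma)$.

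We use Kolmogorov's exponential bounds [9, Theorem 5.2.2]: if $v\to\infty$ and $U$ is a sum of independent centred terms, uniformly of size $o(1/v)$, with $\operatorname{Var}U=1$, then $\ln\mathbb P(U\ge v)\sim-v^2/2$. Here they give
$$\mathbb P(U\ge v)=m^{-1+2\eta+o(1)}>B(p_A).$$
So $A$ can be frequent only if $U\ge v$, and likewise $A'$ only if $U'\ge v$.

By symmetry, assume $A'\not\subset A$. By (P1),
$$p_{A\cup A'}-p_Ap_{A'}\le p_A(u-p_{A'})\le u\,p_A(1-p_{A'}).$$
Thus $\operatorname{Cov}(U,U')\le u+o(1)$. For small $\eta$, Bernstein's inequality gives
$$\mathbb P(U+U'\ge2v)\le\exp\Big(-\frac{(1-o(1))v^2}{1+u}\Big)\le m^{-1-3\eta}.$$
Dividing by $B(p_A)B(p_{A'})\ge m^{-2-2\eta}$ yields $\Lambda\le m^{1-\eta}$. ∎

### 4.5 Proof of Theorem 4

Fix a large $K$, with $R$ and $\gamma_0$ as above. Put $\pi_g=\exp(-mp^g)$.

**Lemma 4.** *Let $|A|\le R$ and $g\ge\gamma_0$. Given that $A$ has frequency $g$, it is closed with probability $(1+o(1))\pi_g$, uniformly.*

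*Proof.* Fix the support. Its $g$ transactions are independent, each conditioned to contain $A$. For $i\notin A$, let $E_i$ be the event that they all contain $i$. Let $D_i$ be the event that no $E_{i'}$ with $i'<i$ and $i'\notin A$ occurs. The required probability is
$$\prod_{i\notin A}\big(1-\mathbb P(E_i\mid D_i)\big).$$
By (P1), $\mathbb P(E_i\mid D_i)\le u^g\le m^{-c}$. So the $O(RL)$ items within distance $L$ of $A\cup\{0\}$ contribute a factor $1-o(1)$.

For any other $i$, write $D_i=D'\cap D''$, where $D''$ concerns the $L$ items just before $i$ and $D'$ the earlier ones. Decoupling gives $\mathbb P(E_i\mid D')=(1+O(n^{-2}))p^g$. By (P1), both $\mathbb P(D''\mid D')$ and $\mathbb P(D''\mid D'\cap E_i)$ are at least $1-Lu^g$. Bayes' formula yields $\mathbb P(E_i\mid D_i)=(1+O(m^{-c}))p^g$. The lemma follows because $mp^g\le(\ln n)^K$. ∎

Let $\gamma_1=\max(\gamma,\gamma_0)$ and $F_{n+1}=0$. By (6) and Lemma 4, $C_{\gamma_1}=(1+o(1))\Sigma+o(1)$, where
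$$\Sigma=\sum_{g=\gamma_1}^n\pi_g(F_g-F_{g+1})=\pi_{\gamma_1}F_{\gamma_1}+\sum_{g=\gamma_1+1}^n(\pi_g-\pi_{g-1})F_g .$$
In case (a), $\gamma_1=\gamma$ and $\pi_g\to1$ uniformly for $g\ge\gamma$. Hence $C_\gamma\sim F_\gamma$.

For (b), note that $\pi_g$ increases with $g$. The first form of $\Sigma$ gives $\Sigma\ge\pi_gF_g$ for every $g\ge\gamma_1$, and the second form has positive coefficients. Let $\gamma_2=\lfloor(1-\varepsilon)\ln m/J(p)\rfloor$. Decreasing $\varepsilon$ if necessary, we have $\pi_{\gamma_2}\to1$.

In the second form, the terms with $g>\gamma_2$ add up to at most $(1-\pi_{\gamma_2})F_{\gamma_2}=o(\Sigma)$. In the other terms, $F_g\sim G_g$ uniformly by Theorem 2(b). Thus $\Sigma$ is equivalent to a quantity that depends on the chain only through $p$, and so is $C_{\gamma_1}$.

It remains to compare $C_\gamma$ with $C_{\gamma_0}$ when $\gamma<\gamma_0$. A closed pattern is determined by its support, so
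$$C_\gamma-C_{\gamma_0}\le n^{\gamma_0}\le\exp\big(\ln n\log_bm-K\ln n\log_b\ln n+\ln n\big).$$
On the other hand, (7) at the threshold $g=\lceil\log_bm\rceil$ gives
$$\Sigma\ge F_g/e\ge\exp\big(\ln n\log_bm-c_2\ln n\ln\ln n\big),$$
with $c_2$ independent of $K$. For large $K$ we get $C_\gamma\sim C_{\gamma_0}$. The Bernoulli model is a special case of Model 2, so (b) follows. ∎

## 5 Conclusion

For Markovian databases with positive parameters and polynomially related sizes, we have obtained an equivalent of the average number of frequent patterns at every threshold. The main changes occur within $O(\ln\ln n)$ of $\log_bm$. As $\gamma$ increases, the average first becomes representative, when $mp^\gamma$ is of order $(\ln n)^2$. The fixed-threshold formula then fails, when $mp^\gamma$ reaches $\log_bn$. Finally, closed and frequent patterns have equivalent averages once $mp^\gamma\to0$.

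Several questions remain. Below the transition we know the typical count only on the logarithmic scale, and we have not treated the critical case $\alpha\to2\ln2-1$. It would also be useful to estimate the positive and negative borders at every threshold, and to allow a density $p$ that tends to zero.
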